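# A Short Proof of Convergence for Hamiltonian Monte Carlo with Recursive Variance Reduction

Claude

*Autonomous unpublished manuscript*

## Abstract

Zou, Xu and Gu (2019) bounded the 2-Wasserstein error of stochastic recursive variance-reduced Hamiltonian Monte Carlo (SRVR-HMC) for smooth, dissipative, non-log-concave targets. We give a short, self-contained proof of their theorem. It rests on one pathwise energy inequality for Langevin dynamics with an arbitrary gradient error. This inequality gives the stability of the algorithm, converts relative entropy into Wasserstein distance, and supplies the drift condition for ergodicity. We recover the published discretization constant, and we also obtain a bound that is uniform in the number of iterations. A lower bound on the batch size is required. The original proof uses one too, although the original statement omits it, and we show that the statement is false without one.

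## 1 Introduction

A common way to sample from $\pi\propto e^{-f}$ on $\mathbb R^d$ is to discretize the underdamped Langevin dynamics

$$
dX_t=V_t\,dt,\qquad dV_t=-\gamma V_t\,dt-u\nabla f(X_t)\,dt+\sqrt{2\gamma u}\,dW_t. \tag{1.1}
$$

Here $\gamma>0$ is the friction, $u>0$ is the inverse mass, and $W$ is a Brownian motion. The measure $\pi_z\propto e^{-f(x)-|v|^2/(2u)}$ is invariant [19, Proposition 6.1], and its position marginal is $\pi$.

For a finite sum $f=n^{-1}\sum_{i=1}^nf_i$, exact gradients are expensive. Zou, Xu and Gu [22] therefore combined the integrator of Cheng et al. [5] with the recursive gradient estimator of [18, 8]. Their main result [22, Theorem 3.3] bounds the 2-Wasserstein error of the resulting algorithm, SRVR-HMC.

Their proof controls the size of the process three times. A long induction bounds the moments of the iterates. A second calculation bounds exponential moments of the diffusion. A third Lyapunov argument enters through the coupling theorem of Eberle, Guillin and Zimmer [7]. We show that one calculation is enough, provided it is carried out pathwise and for an arbitrary gradient error.

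### 1.1 Our contributions

- We prove the bound of [22, Theorem 3.3] with its constant $\Gamma_1$. Apart from textbook facts (Itô's formula, Girsanov's theorem, basic properties of relative entropy and the invariance of $\pi_z$), everything is proved here, including ergodicity.
- We never expand the discrete update. Stability follows from a scalar inequality $y\le(R+y)/2$, obtained by commuting two convolutions.
- The proof gives a time-uniform bound, and it removes the assumption in [22] that a certain relative entropy is at most one.
- We show that a batch size condition is necessary. Ours excludes only cases in which the claimed bound exceeds the error of the initial point.

### 1.2 Additional related work

We know of no other proof of the theorem of [22]. The closest alternative method is that of Chau and Rásonyi [4], who obtain time-uniform bounds for SGHMC without the weighted Pinsker inequality of [2]; see also [1]. Their argument uses fourth moments of the iterates and the theorem of [7]. Its discretization constant inherits an exponential dependence on $d$, which $\Gamma_1$ does not have. Recursive estimators have also been analyzed for strongly log-concave targets [12] and for overdamped dynamics under a log-Sobolev inequality [13]. The framework of [15] treats exact gradients and gives 1-Wasserstein bounds under strong convexity at infinity.

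Several of our ingredients are known:

- The Lyapunov function is that of [22] and goes back to [17]. Absorbing a quadratic variation into the dissipation is a standard device, used for example in [10].
- The variance recursion is from [18, 8].
- Girsanov comparisons for samplers appear in [6, 20]. We use Föllmer's form for adapted drifts, as presented in [14].
- Restarting the diffusion from an iterate is used in [4].
- The ergodicity proof is Hairer and Mattingly's proof of Harris' theorem [11], with the local overlap supplied by a steering argument as in Guillin and Wang [9].

What we add is the way the gradient error is separated in Lemma B.1, and the use of this separation in Lemmas B.2 and A.1.

**Table 1:** Ingredients of the two proofs.

| Step | Zou, Xu and Gu [22] | This paper |
|---|---|---|
| Moments of the algorithm | Discrete Lyapunov expansion and joint induction | Lemma B.1 and a scalar inequality |
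| Relative entropy | Gyöngy's mimicking theorem and Girsanov | Girsanov |
| Entropy to $\mathcal W_2$ | Separate exponential moment lemma and [2] | Lemma B.1 and Cauchy–Schwarz |
| Ergodicity | Cited from [7] | Proved from the same lemmas |

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\mathbb P(Z)$ for the law of $Z$, and $\nu(H)=\int H\,d\nu$. The 2-Wasserstein distance is $\mathcal W_2$ and relative entropy is $\mathrm{KL}$. For laws of $z=(x,v)$, $\mathcal W_2^x$ denotes the 2-Wasserstein distance between their $x$-marginals. Functions of time vanish at negative times, and $(h*\varphi)(t)=\int_0^th(t-s)\varphi(s)\,ds$. The symbols $\wedge,\vee$ denote minimum and maximum, and $\widetilde O$ hides logarithmic factors.

## 2 The algorithm

SRVR-HMC has a step size $\eta$, an epoch length $L$, and batch sizes $B_0,B\le n$. At iteration $k$ it draws a fresh uniform subset $\mathcal B_k\subset\{1,\dots,n\}$, of size $B_0$ if $L$ divides $k$ and of size $B$ otherwise. It then sets

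$$
g_k=\begin{cases}B_0^{-1}\sum_{i\in\mathcal B_k}\nabla f_i(x_k),&L\mid k,\\[2pt] g_{k-1}+B^{-1}\sum_{i\in\mathcal B_k}\big[\nabla f_i(x_k)-\nabla f_i(x_{k-1})\big],&\text{otherwise.}\end{cases} \tag{2.1}
$$

The iterates are $(x_k,v_k)=(X_{k\eta},V_{k\eta})$, where for $k\eta\le t<(k+1)\eta$

$$
dX_t=V_t\,dt,\qquad dV_t=-\gamma V_t\,dt-ug_k\,dt+\sqrt{2\gamma u}\,dW_t. \tag{2.2}
$$

This is the process analyzed in [22, (B.7)]. Integrating it gives the explicit Gaussian update of [22], up to misprints there: in the position update, the coefficients of $v_k$ and $g_k$ should read $\gamma^{-1}(1-e^{-\gamma\eta})$ and $-u\gamma^{-2}(\gamma\eta+e^{-\gamma\eta}-1)$.

## 3 Main theory

The assumptions on the target are those of [22].

**Assumption 3.1** (Smoothness). Every $\nabla f_i$ is $M$-Lipschitz.

**Assumption 3.2** (Dissipativeness). For some $m,b>0$ and all $x$, $\langle\nabla f(x),x\rangle\ge m|x|^2-b$.

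These imply that $m\le M$, that $f$ grows quadratically, and that a global minimizer $x^*$ satisfies $|x^*|^2\le b/m$.

### 3.1 Convergence analysis of the algorithm

Let $G=\max_i|\nabla f_i(0)|$. The constants of [22] are $\Gamma_1=2D_1(M^2\gamma^3uD_2)^{1/4}$ and

$$
D_1=\frac8\gamma\sqrt{\frac{um(f(0)-f(x^*))+2Mu(4d+2b+m|x^*|^2\gamma^2)+12um+3\gamma^2}{m}},
$$

$$
D_2=\frac{8um(f(0)-f(x^*))+8Mu\big(20(d+b)+m|x^*|^2\big)}{\gamma^2m}+\frac{G^2}{M^2}.
$$

We also set

$$
\kappa=\frac Mm,\qquad a=4+\frac{\gamma^2}{um},\qquad R=26\kappa(2d+b),\qquad B_*=\frac{20aM^2uD_2}{\gamma^2(2d+b)},
$$

$$
\alpha=\tfrac12\exp\big(-10^4(Mu/\gamma^2)^{3/2}R\big),\qquad \mu=\frac{\gamma\alpha}{192\kappa},\qquad \Gamma_0=\frac{12}{\gamma}\sqrt{\frac{uR}{\alpha}}.
$$

**Theorem 3.3.** Let Assumptions 3.1 and 3.2 hold, let $x_0=v_0=0$ and $\gamma\le2\sqrt{Mu}$, and suppose

$$
\Big(1+\frac LB\Big)\eta^2\le\frac{\gamma^2}{16aM^2u^2},\qquad B_0\ge n\wedge B_*. \tag{3.1}
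$$

Then for every $K$,

$$
\mathcal W_2(\mathbb P(x_K),\pi)\le\Gamma_1\bigg(\Big(1+\frac LB\Big)K\eta^3+\frac{K\eta}{\gamma^2B_0}\mathbb 1(B_0<n)\bigg)^{1/4}+\Gamma_0e^{-\mu_*K\eta}, \tag{3.2}
$$

where $\mu_*=(1\wedge\gamma^2)\mu=e^{-O(d)}$ and $\Gamma_0=\widetilde O(\mu_*^{-1/2})$. More generally, put $\Delta=(1+L/B)\eta^2+\mathbb 1(B_0<n)/(\gamma^2B_0)$. Then for every $\tau\in[0,K\eta]$,

$$
\mathcal W_2(\mathbb P(x_K),\pi)\le\Gamma_1(\Delta\tau/\gamma^2)^{1/4}+\Gamma_0e^{-\mu\tau}. \tag{3.3}
$$

**Remark 3.4** (Hypotheses). Since $a\le8\kappa$ and $1+L/B\le2L$, the first condition in (3.1) holds whenever
$$\eta\le\frac{\gamma}{16u}\,m^{1/2}M^{-3/2}L^{-1/2}.$$
It therefore covers the range $\eta\le O(mM^{-3}\wedge m^{1/2}M^{-3/2}L^{-1/2})$ of [22].

The statement in [22] has no batch condition, but its proof assumes $B_0\ge n\wedge\eta^{-1}$ [22, Lemma B.2]. This implies our second condition once $\eta\le1/B_*$, a restriction that takes the place of $\eta\le O(mM^{-3})$. The threshold satisfies
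$$B_*=O\big(aM^3u^2/(m\gamma^4)+auG^2/\gamma^2\big)$$
and does not depend on $\eta$, $L$ or $K$.

The next proposition shows that the batch condition cannot be dropped or made independent of $G$, and that it excludes no informative case.

**Proposition 3.5.**

1. Fix $d=\gamma=u=1$, $f(x)=x^2/2$, any $\eta,L,B$, an even $n$, and $B_0<n$. For any constants $\Gamma_0,\mu_*>0$, there are 1-smooth $f_i$ with average $f$ for which (3.2) fails.
2. In the setting of Theorem 3.3, suppose instead that $B_0<n\wedge B_*$. Then for every $K$ the right side of (3.2) exceeds $\mathcal W_2(\mathbb P(x_0),\pi)$.

**Remark 3.6** (The rate). As in [22], $\mu_*$ is a lower bound on a contraction rate of (1.1). Here it bounds the spectral gap in a weighted total variation norm. Our exponent is of order $(Mu/\gamma^2)^{3/2}\kappa(d+b)$. The exponent that [22] takes from [7] has the power $3$ in place of $3/2$, but a smaller numerical constant.

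Any other ergodicity estimate can be substituted. Indeed, Lemma A.1 with $\tau=K\eta$ bounds the distance from $x_K$ to the exact diffusion by $\gamma^{-1/2}\Gamma_1(\Delta K\eta)^{1/4}$. The factor $\gamma^{-1/2}$ appears because the Girsanov coefficient is $u/(4\gamma)$, whereas [22, (B.8)] has $\gamma u/4$.

The gradient complexity of [22] follows, and the guarantee now holds for all later iterates as well.

**Corollary 3.7.** For small $\epsilon$, the parameters can be chosen so that $\mathcal W_2(\mathbb P(x_K),\pi)\le\epsilon$ for all $K\ge K_\epsilon$, where the first $K_\epsilon$ iterations use
$$\widetilde O\big((n+\epsilon^{-2}n^{1/2}\mu_*^{-3/2})\wedge\epsilon^{-4}\mu_*^{-2}\big)$$
component gradients. As in [22], the dependence on $\Gamma_1$ and $\gamma$ is suppressed.

### 3.2 Implication for UL-MCMC and SG-UL-MCMC

For $L=1$ the algorithm is SG-UL-MCMC, and if also $B_0=n$ it is UL-MCMC [5]. In both cases $1+L/B\le2$, so (3.2) gives the bound of [22, Theorem 3.8] under (3.1). For UL-MCMC the batch condition holds automatically.

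## 4 Conclusions

The convergence of SRVR-HMC follows from an energy inequality and an entropy inequality for Langevin dynamics with an adapted gradient error. The recursive estimator enters only through the variance estimate (C.2), so the proof applies to any estimator that satisfies it.

## A Proof of main theory

### A.1 Proof of Theorem 3.3

Inequality (3.2) follows from (3.3) with $\tau=(1\wedge\gamma^2)K\eta$. We prove (3.3).

**Normalization.** Measure position in units of $\ell=\sqrt u/\gamma$, velocity in units of $\sqrt u$, and time in units of $1/\gamma$. This makes $\gamma=u=1$ and replaces

$$
(M,m,G,\eta,\tau,\Delta)\quad\text{by}\quad(\ell^2M,\ell^2m,\ell G,\gamma\eta,\gamma\tau,\gamma^2\Delta).
$$

Replace $D_1,D_2$ by $D_1/\ell,D_2/\ell^2$. Then $b,\kappa,a,R,\alpha,B_*$ and the conditions (3.1) are unchanged, and both sides of (3.3) are divided by $\ell$.

We use these units from now on, except in Section A.3. Thus $M\ge1/4$ and $a=4+1/m\le8\kappa$. Dropping nonnegative terms from $D_1$ and $D_2$ gives the only facts we need about them:

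$$
\begin{aligned}
D_1^2&\ge256\kappa(2d+b)+192a\ge9R+80a,\\
D_2&\ge160\kappa(d+b)+G^2/M^2\ge3R+G^2/M^2.
\end{aligned}\tag{A.1}
$$

**Dynamics with an error.** Every process below is a solution $Z=(X,V)$ of

$$
dX_t=V_t\,dt,\qquad dV_t=-\big(V_t+\nabla f(X_t)+\xi_t\big)dt+\sqrt2\,dW_t. \tag{A.2}
$$

We always assume that $\mathbb E|Z_0|^2<\infty$ and that the *error* $\xi$ is progressively measurable, with $\int_0^t\mathbb E|\xi_s|^2ds<\infty$ for all $t$. Since $\nabla f$ is Lipschitz, the solution is unique and its second moments are locally bounded in time. Let $P_t$ be the transition kernel for $\xi=0$.

The algorithm is the case $Z_0=0$ and $\xi_t=g_{\lfloor t/\eta\rfloor}-\nabla f(X_t)$, with the batches included in the initial $\sigma$-field. Each $g_k$ grows at most linearly in $x_0,\dots,x_k$, so by induction $\mathbb E|\xi_t|^2$ is locally bounded.

Set $\lambda=1/(24\kappa)$ and

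$$
H(x,v)=\tfrac12|x+v|^2+\tfrac12|v|^2+2\big(f(x)-f(x^*)\big).
$$

Then $|x|^2\le4H$ and $|v|^2\le2H$.

We compare the algorithm with the process that switches to exact dynamics for the last $\tau$ units of time. Two lemmas control this comparison.

**Lemma A.1** (Discretization). Let $Z$ be the algorithm under (3.1), let $0\le\tau\le T$, and let $\nu=\mathbb P(Z_{T-\tau})$. Then $\nu(H)\le2R$ and

$$
\mathcal W_2^x(\mathbb P(Z_T),\nu P_\tau)\le2D_1(M^2D_2\Delta\tau)^{1/4}+4\sqrt R\,e^{-\lambda\tau/2}\,\mathbb 1(\tau<T).
$$

**Lemma A.2** (Ergodicity). We have $\pi_z(H)\le R$. If $\nu(H)\le2R$, then for all $t\ge0$,

$$
\mathcal W_2^x(\nu P_t,\pi_z)\le8\sqrt{R/\alpha}\;e^{-\alpha\lambda t/8}.
$$

*Proof of Theorem 3.3.* Take $T=K\eta$ and $t=\tau$, and apply the triangle inequality. The two exponential terms sum to at most $12\sqrt{R/\alpha}\,e^{-\alpha\lambda\tau/8}=\Gamma_0e^{-\mu\tau}$. This gives (3.3). ∎

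### A.2 Proof of Proposition 3.5

For part 1, take $f_i(x)=x^2/2+(-1)^iGx$ and $K=1$. Then $g_0=G\theta$, where $\theta$ is the average of the sampled signs, and $\mathbb E\theta^2>0$ because $B_0<n$. The iterate $x_1$ equals $-(\eta+e^{-\eta}-1)G\theta$ plus an independent centered Gaussian. Hence
$$\mathcal W_2(\mathbb P(x_1),\pi)\ge(\mathbb Ex_1^2)^{1/2}-1\ge cG-1,$$
with $c>0$ independent of $G$. The right side of (3.2) is $O(\sqrt G)$ as $G\to\infty$.

For part 2, it suffices to treat the right side of (3.3) for every $\tau$. The initial error is at most $2\sqrt{\pi_z(H)}\le2\sqrt R$. If $\tau\le1/\lambda$, the second term of (3.3) exceeds this. If $\tau>1/\lambda$, then
$$M^2D_2\Delta\tau\ge\frac{24\kappa M^2D_2}{B_*}=\frac{24\kappa(2d+b)}{20a}\ge0.3,$$
so the first term is at least $D_1\ge3\sqrt R$. ∎

### A.3 Proof of Corollary 3.7

In the original units, let $\tau=\mu^{-1}\log(2\Gamma_0/\epsilon)$ and $\zeta=\gamma^2\epsilon^4/(16\Gamma_1^4\tau)$. Choose

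$$
B_0=n\wedge\lceil2/(\gamma^2\zeta)\rceil,\qquad B\le\sqrt{B_0},\qquad L=\lceil B_0/B\rceil,\qquad\eta=B\sqrt{\zeta/(6B_0)}.
$$

Since $1+L/B\le3B_0/B^2$, we have $\Delta\le\zeta$, and (3.1) holds for small $\epsilon$. By (3.3), the error is at most $\epsilon$ for all $K\ge K_\epsilon=\lceil\tau/\eta\rceil$. The cost is $O(B_0+BK_\epsilon)=O(B_0+\tau\sqrt{B_0/\zeta})$, which is the stated bound. ∎

## B Proof of technical lemmas

### B.1 Proof of Lemma A.1

We use four supporting lemmas, all proved in Appendix C. For a solution of (A.2), write

$$
h(t)=e^{-\lambda t},\qquad\varphi(t)=\mathbb E|V_t|^2,\qquad Y_t=a\,(h*|\xi|^2)(t).
$$

The first lemma separates the contribution $Y_t$ of the error from a fluctuation $S_t$, whose upper tail is controlled whatever the error is.

**Lemma B.1** (Energy). For every solution of (A.2) and every $t$, there is a random variable $S_t$ such that

$$
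H(Z_t)\le h(t)H(Z_0)+(1-h(t))R+Y_t+S_t,
$$

$$
\mathbb ES_t\le-\tfrac12(h*\varphi)(t),\qquad\mathbb E(S_t^+)^2\le4a^2.
$$

If $Z_0=0$, then $H(Z_t)\le R+Y_t+S_t$.

**Lemma B.2** (Gradient error). For the algorithm under (3.1), and for all $t$,
$$\mathbb EY_t\le R,\qquad \mathbb EH(Z_t)\le2R,\qquad\mathbb E|\xi_t|^2\le\sigma^2:=16M^2D_2\Delta.$$

**Lemma B.3** (Entropy). For every solution of (A.2),
$$\mathrm{KL}\big(\mathbb P(Z_t)\,\|\,\mathbb P(Z_0)P_t\big)\le\frac14\int_0^t\mathbb E|\xi_s|^2ds.$$

The last lemma collects three classical inequalities; compare [21, Theorem 6.15], [16] and [3], respectively.

**Lemma B.4.** Let $p,q$ be probability densities on $\mathbb R^{2d}$ with respect to a common measure. Then

$$
\text{(i) }\ \mathcal W_2^x(p,q)^2\le8\int H\,|p-q|,\qquad
\text{(ii) }\int\frac{(p-q)^2}{p\vee q}\le2\,\mathrm{KL}(p\|q),\qquad
\text{(iii) }\int p\wedge q\ge\tfrac12e^{-\mathrm{KL}(p\|q)}.
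$$

*Proof of Lemma A.1.* Lemma B.2 gives $\nu(H)\le2R$. Let $Z'$ solve (A.2) from $0$ with error $\xi_t\mathbb 1(t<T-\tau)$. Then $Z'_T$ has law $\nu P_\tau$, and $Y'_T\le Y_T$.

Let $p,q$ be densities of $Z_T,Z_T'$ with respect to a common measure. Define the $[0,1]$-valued random variables
$$r=(1-q/p)^+(Z_T),\qquad r'=(1-p/q)^+(Z'_T).$$
Lemma B.3, applied from time $T-\tau$, gives $\mathrm{KL}(p\|q)\le\sigma^2\tau/4$. By Lemma B.4(ii),

$$
\mathbb Er^2+\mathbb Er'^2=\int\frac{(p-q)^2}{p\vee q}\le\frac{\sigma^2\tau}2,\qquad\text{so}\qquad\|r\|_{L^2}+\|r'\|_{L^2}\le\sigma\sqrt\tau.
$$

Now apply Lemma B.1 to both processes. Use Cauchy–Schwarz on the terms $R+S^+$, and $r,r'\le1$ on the terms $Y$:

$$
\int H|p-q|=\mathbb E[H(Z_T)r]+\mathbb E[H(Z'_T)r']\le(R+2a)\sigma\sqrt\tau+2\,\mathbb EY_T.
$$

Splitting the integral that defines $Y_T$ at time $T-\tau$ gives $\mathbb EY_T\le\rho+a\sigma^2\tau$, where $\rho=Re^{-\lambda\tau}\mathbb 1(\tau<T)$. Since also $\mathbb EY_T\le R$,

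$$
\mathbb EY_T\le\rho+(R\wedge a\sigma^2\tau)\le\rho+\sqrt{aR}\,\sigma\sqrt\tau.
$$

By Lemma B.4(i), the inequality $16\sqrt{aR}\le R+64a$, and (A.1),

$$
\mathcal W_2^x(p,q)^2\le(9R+80a)\sigma\sqrt\tau+16\rho\le D_1^2\sigma\sqrt\tau+16\rho.
$$

Take square roots. ∎

### B.2 Proof of Lemma A.2

**Drift.** Lemma B.1 with $\xi=0$ gives $P_tH\le h(t)H+(1-h(t))R$. Since $\pi_z$ is invariant and $\pi_z(H)<\infty$, it follows that $\pi_z(H)\le R$. It also follows that $(\nu P_t)(H)\le2R$, and that $P:=P_{1/\lambda}$ satisfies $PH\le H/2+R$.

**Overlap.** Let $z=(x,v)$ and $z'=(x',v')$ satisfy $H(z)+H(z')\le8R$. Put $t_0=M^{-1/2}\le2$ and

$$
w(t)=(1-t/t_0)^2\big[(1+2t/t_0)(x-x')+t(v-v')\big]\quad\text{for }t\le t_0,
$$

with $w=0$ afterwards. Then $(w,\dot w)$ moves continuously from $z-z'$ to $0$.

Let $A=|x-x'|+2|v-v'|$. Differentiating the cubic and using $\sqrt M\le2M$ gives
$$|w|\le A,\qquad|\dot w|\le3MA,\qquad|\ddot w|\le6MA.$$
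Moreover $A^2\le400R$, because $|x|+2|v|\le5\sqrt{H(x,v)}$.

Let $Z'$ be the exact diffusion started at $z'$. Then $Z=Z'+(w,\dot w)$ solves (A.2) from $z$ with error

$$
\xi=-\ddot w-\dot w+\nabla f(X')-\nabla f(X'+w).
$$

This error is bounded by $10MA$ and vanishes after $t_0$. Since $Z_{1/\lambda}=Z'_{1/\lambda}$, Lemma B.3 gives
$$\mathrm{KL}(\delta_{z'}P\,\|\,\delta_zP)\le\tfrac14t_0(10MA)^2\le10^4M^{3/2}R.$$
By Lemma B.4(iii), the measure $|\delta_zP-\delta_{z'}P|$ has mass at most $2(1-\alpha)$.

**Contraction.** Following [11], give signed measures the norm $\|\omega\|_*=\int(2R/\alpha+H)\,d|\omega|$. For $z\ne z'$ put $s=H(z)+H(z')$, so that $\|\delta_z-\delta_{z'}\|_*=4R/\alpha+s$. The two previous steps give

$$
\begin{aligned}
\|(\delta_z-\delta_{z'})P\|_*&\le\frac{4R}\alpha-4R\,\mathbb 1(s\le8R)+\frac s2+2R\\
&\le\frac{4R}\alpha+s-\Big(R+\frac s8\Big)\le\Big(1-\frac\alpha4\Big)\|\delta_z-\delta_{z'}\|_*,
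\end{aligned}
$$

where the last step uses $\alpha\le1/2$.

A nonzero signed measure $\omega$ of total mass zero is the mixture of the measures $\delta_z-\delta_{z'}$ under $\omega^+\otimes\omega^-/\omega^+(\mathbb R^{2d})$. Its norm is the same mixture of their norms. Hence $\|\omega P\|_*\le(1-\alpha/4)\|\omega\|_*$.

Write $t=j/\lambda+t'$ with $j=\lfloor\lambda t\rfloor$. By the drift step, $\|\nu P_{t'}-\pi_z\|_*\le4R/\alpha+3R\le6R/\alpha$. Lemma B.4(i) now yields

$$
\mathcal W_2^x(\nu P_t,\pi_z)^2\le8\,e^{-\alpha j/4}\,\frac{6R}\alpha\le\frac{64R}\alpha e^{-\alpha\lambda t/4}.\qquad∎
$$

## C Proof of technical lemmas in Appendix B

### C.1 Proof of Lemma B.1

Let $Q=|v|^2+m|x|^2$. Smoothness gives
$$2(f(x)-f(x^*))\le M|x-x^*|^2\le2M|x|^2+2\kappa b.$$
Together with $1\le4M$, this proves the first inequality below. The second is Cauchy–Schwarz.

$$
H\le6\kappa Q+2\kappa b,\qquad|x+2v|^2\le aQ. \tag{C.1}
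$$

In particular $H(0)\le R$, so the last assertion of the lemma follows from the first.

The path $X$ is continuously differentiable, so the ordinary chain rule applies to $f(X)$. Itô's formula gives

$$
dH=\big[2d-|V|^2-\langle X,\nabla f(X)\rangle-\langle X+2V,\xi\rangle\big]dt+\sqrt2\,\langle X+2V,dW\rangle.
$$

By (C.1), $|\langle X+2V,\xi\rangle|\le Q/4+a|\xi|^2$ and $\lambda H\le Q/4+b/12$. By dissipativeness, the bracket is therefore at most

$$
2d+b-\tfrac34Q+a|\xi|^2\le\lambda(R-H)-\tfrac12Q+a|\xi|^2.
$$

Integrating with the factor $e^{\lambda s}$ gives the asserted bound on $H(Z_t)$, with $S_t=N_t-J_t/2$, where

$$
N_r=\sqrt2\int_0^rh(t-s)\langle X_s+2V_s,dW_s\rangle\quad(r\le t),\qquad J_t=\int_0^th(t-s)Q(Z_s)\,ds.
$$

For fixed $t$, the process $N$ is a square-integrable martingale. Hence $\mathbb ES_t=-\mathbb EJ_t/2\le-(h*\varphi)(t)/2$.

By (C.1) and $h^2\le h$, we have $\langle N\rangle_t\le2aJ_t$. Thus

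$$
\mathbb Ee^{S_t/(2a)}\le\mathbb E\exp\Big(\frac{N_t}{2a}-\frac{\langle N\rangle_t}{8a^2}\Big)\le1.
$$

Since $(x^+)^2\le e^x$, we get $\mathbb E(S_t^+)^2\le4a^2$. ∎

### C.2 Proof of Lemma B.2

Write $\Delta=\Delta_1+\Delta_0$, with $\Delta_1=(1+L/B)\eta^2$ and $\Delta_0=\mathbb 1(B_0<n)/B_0$. Let $k=\lfloor t/\eta\rfloor$, and let $k_0$ be the first index of its epoch.

Within an epoch, $g_k-\nabla f(x_k)$ is a sum of conditionally centered, hence orthogonal, sampling errors. The variance of a sample mean drawn without replacement is at most the population's mean square divided by the sample size, and it is zero for a full sample. Therefore

$$
\mathbb E|g_k-\nabla f(x_k)|^2\le2\Delta_0\big(M^2\mathbb E|x_{k_0}|^2+G^2\big)+\frac{M^2}B\sum_{j=k_0}^{k-1}\mathbb E|x_{j+1}-x_j|^2.
$$

We also have $|\xi_t|^2\le2|g_k-\nabla f(x_k)|^2+2M^2|X_t-x_k|^2$. Since $\dot X=V$, we have $\mathbb E|X_{s'}-X_s|^2\le\eta\int_s^{s'}\varphi$ whenever $0\le s'-s\le\eta$. Combining these bounds gives

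$$
\mathbb E|\xi_t|^2\le(\psi*\varphi)(t)+4\Delta_0\big(M^2\mathbb E|x_{k_0}|^2+G^2\big), \tag{C.2}
$$

where $\psi=2M^2\eta\,(\mathbb 1_{[0,\eta]}+B^{-1}\mathbb 1_{[0,L\eta]})$ has integral $2M^2\Delta_1$.

Fix $T$ and let $y=\sup_{t\le T}\mathbb EY_t$, which is finite. On $[0,T]$, Lemma B.1 gives
$$\mathbb EH(Z_t)+\tfrac12(h*\varphi)(t)\le R+y.$$
Hence $\mathbb E|X_t|^2\le4(R+y)$ and $h*\varphi\le2(R+y)$ there. Convolve (C.2) with $ah$ and use $h*(\psi*\varphi)=\psi*(h*\varphi)$. This gives

$$
y\le\Big[4aM^2\Delta_1+\frac{4a\Delta_0}\lambda\Big(4M^2+\frac{G^2}R\Big)\Big](R+y).
$$

The first term in the bracket is at most $1/4$ by (3.1). By (A.1), $4M^2+G^2/R\le4M^2D_2/(3R)$. So the second term is at most
$$\frac{64}{13}\cdot\frac{aM^2D_2\Delta_0}{2d+b}\le\frac{B_*\Delta_0}4\le\frac14.$$
Thus $y\le(R+y)/2$, that is, $y\le R$.

As $T$ was arbitrary, $\mathbb EH(Z_t)\le2R$ for all $t$. Hence $\varphi\le4R$ and $\mathbb E|X_t|^2\le8R$. Substituting into (C.2) and using (A.1),

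$$
\mathbb E|\xi_t|^2\le8M^2R\Delta_1+(32M^2R+4G^2)\Delta_0\le16M^2D_2\Delta.\qquad∎
$$

### C.3 Proof of Lemma B.3

Suppose first that $\int_0^t|\xi_s|^2ds$ is bounded. Define a probability measure $\mathbb Q$ by

$$
\frac{d\mathbb Q}{d\mathbb P}=\exp\Big(\frac1{\sqrt2}\int_0^t\langle\xi_s,dW_s\rangle-\frac14\int_0^t|\xi_s|^2ds\Big).
$$

By Girsanov's theorem, $W-2^{-1/2}\int_0^\cdot\xi_s\,ds$ is a $\mathbb Q$-Brownian motion on $[0,t]$, and the law of $Z_0$ is unchanged. So $Z_t$ has law $\mathbb P(Z_0)P_t$ under $\mathbb Q$. By data processing, the entropy in the lemma is at most
$$\mathrm{KL}(\mathbb P\|\mathbb Q)=\frac14\,\mathbb E\int_0^t|\xi_s|^2ds.$$

In general, switch the error off when $\int_0^\cdot|\xi_s|^2ds$ reaches $j$. Almost surely, the resulting solution equals $Z$ on $[0,t]$ for all large $j$. The claim follows from the lower semicontinuity of relative entropy. ∎

### C.4 Proof of Lemma B.4

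(i) Leave the common mass $p\wedge q$ in place, couple the remainders arbitrarily, and use $|x-x'|^2\le8H(z)+8H(z')$.

(ii) Taylor's formula in the variable $p$ gives $p\log(p/q)-p+q\ge(p-q)^2/(2(p\vee q))$. Integrate this inequality.

(iii) By Cauchy–Schwarz and then Jensen's inequality,
$$2\int p\wedge q\ge\int(p\wedge q)\int(p\vee q)\ge\Big(\int\sqrt{pq}\Big)^2\ge e^{-\mathrm{KL}(p\|q)}.\qquad∎$$
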